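# Near-Optimal Deterministic Half-Space Algorithms for Variational Inequalities on the Intersection of Many Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the variational inequality VI$(C,F)$ in a real Hilbert space, where $C$ is the intersection of the level sets of $m\ge2$ convex Lipschitzian functions, possibly nonsmooth, and $F$ is Lipschitzian and strongly monotone. Assume that the solution has Lagrange multipliers. A deterministic algorithm built from projections onto half-spaces is shown to approximate the solution within $\varepsilon$ using $O(\log(1/\varepsilon))$ evaluations of $F$ and $O((m/\varepsilon+1/\varepsilon^2)\log m)$ evaluations of individual constraints. Methods that consult every constraint at every step need order $m/\varepsilon^2$ evaluations in the worst case. In infinite dimensions every deterministic algorithm needs order $m/\varepsilon+1/\varepsilon^2$, so only the factor $\log m$ could be improved. The same two bounds hold, with no constraint qualification, for convex feasibility and for minimizing the maximum of $m$ convex Lipschitzian functions. The proofs rest on a new lemma that lets all constraints share one budget of half-space projections.

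## 1. Introduction

Let $H$ be a real Hilbert space. The variational inequality VI$(C,F)$ asks for a point $x^*\in C$ such that

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Throughout this paper,

$$C=\bigcap_{i=1}^m\{x\in H:c_i(x)\le0\}\ne\emptyset,\qquad m\ge2,\tag{2}$$

where each $c_i:H\to\mathbb R$ is convex and $G$-Lipschitzian. We put $c=\max_ic_i$. The operator $F:H\to H$ satisfies, for all $x,y\in H$,

$$\|Fx-Fy\|\le L\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\tag{3}$$

with $L>0$ and $\eta\ge0$. The case of main interest is $\eta>0$, in which (1) has exactly one solution.

Since the projection $P_C$ is rarely available, Fukushima [1] replaced it by projections onto half-spaces. He and Yang [2] treated the set (2) by the iteration

$$x_{n+1}=P_{C_n^m}\cdots P_{C_n^1}(I-\lambda_n\mu_nF)x_n,\tag{4}$$

where the half-space $C_n^i$ comes from a linearization of $c_i$. They proved strong convergence for $\eta>0$, writing out the case $m=2$. Related schemes are studied in [3, 4].

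The value of $m$ does not affect convergence, but it governs the cost. By a *constraint evaluation* we mean the computation of $c_i(x)$ and one subgradient $\xi\in\partial c_i(x)$, for one index $i$ and one point $x$. A single nonsmooth constraint may require order $\varepsilon^{-2}$ evaluations for accuracy $\varepsilon$ [5]. Hence (4), like any scheme that consults all constraints at each step, may require order $m\varepsilon^{-2}$. This product looks hard to avoid. A projection that repairs one constraint by $\varepsilon$ can damage any other by $\varepsilon$, so everything apparently has to be checked again.

Existing improvements use smoothness or randomization. Faster rates for smooth constraints are obtained in [6, 7], whereas for nonsmooth constraints the method of [6] takes order $\varepsilon^{-2}$ iterations, each involving all of them. Random sampling of constraints is analyzed in [8]. The closest results concern minimizing the maximum of $m$ convex Lipschitzian functions. For that problem, Carmon et al. [9] and Asi et al. [10] showed that the complexity of *randomized* algorithms is $m\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithmic factors. For deterministic algorithms we know of no dimension-free bound better than $m\varepsilon^{-2}$, even for finding an approximately feasible point of (2).

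We determine the deterministic complexity up to a factor $\log m$. To obtain a rate for (1), we assume that

$$\langle Fx^*,x^*-x\rangle\le\Lambda\,c(x)_+,\quad\forall x\in H,\tag{5}$$

for some $\Lambda\ge0$, where $t_+=\max\{t,0\}$. By the subgradient inequality, (5) holds if $x^*$ has Lagrange multipliers with sum at most $\Lambda$. In particular, it holds for some $\Lambda$ under Slater's condition. The qualitative theorem of [2] needs no such assumption.

**Theorem 1.** *Fix $L\ge\eta>0$, $G,\Lambda,D>0$, $x_0\in H$ and $0<\varepsilon\le D/2$. Consider all problems satisfying (2), (3), (5) and $\|x_0-x^*\|\le D$. Put*

$$\kappa=\frac L\eta,\qquad A=\frac{\Lambda G}{\eta\varepsilon},\qquad J=\Big\lceil\log_2\frac D\varepsilon\Big\rceil.$$

(i) *A deterministic algorithm that is given these constants finds $x$ with $\|x-x^*\|\le\varepsilon$, using $O(\kappa J)$ evaluations of $F$ and*

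$$O\big((mA+A^2+(m\kappa+\kappa^2)J)\log m\big)\tag{6}$$

*constraint evaluations. The implied constants are absolute.*

(ii) *If $\dim H=\infty$ and $A\ge24$, then every deterministic algorithm with this accuracy needs at least $\max\{mA/72,\,A^2/8\}$ constraint evaluations on some of these problems, even if it knows that $Fx=\eta(x-x_0)$.*

The two bounds differ by a factor $O(\log m)$ as soon as $A\ge\max\{24,\kappa J\}$, which holds for all small $\varepsilon$. Up to that factor, $1/\varepsilon$ nonsmooth constraints cost no more than one. We obtain corresponding bounds for convex feasibility and for the problem of [9, 10], without assuming (5). They show that randomization is unnecessary for that problem when $m\le1/\varepsilon$, up to logarithms, and that it gives a polynomial gain when $m\ge\varepsilon^{-2}$.

Several ingredients have known origins. An inner loop that returns both a last iterate and an average is used in Lan's sliding technique [11]. Our tree recursion is related to graph versions of Douglas–Rachford splitting [12] and to the energy-preserving junctions of wave digital filters [13]. The outer step is due to Tseng [14]. The lower bound adapts the constructions of Nemirovsky and Yudin [5] and of Woodworth and Srebro [15]. The new point is that every half-space projection acts on one common vector, while each constraint is visited only $O(\varepsilon^{-1}\log m)$ times.

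Section 2 constructs a substitute for $P_C$ and proves the main lemma about it. Section 3 gives two algorithms, one that uses the constants of the problem and one that does not. Section 4 proves the lower bounds.

## 2. Preliminaries

In Sections 2 and 3 we assume that $m=2^d$ with $d\ge1$. This can be arranged by repeating constraints, which at most doubles $m$. We fix a tolerance $\delta>0$.

For all $w,y,z\in H$,

$$4\langle w-y,y-z\rangle=\|w-z\|^2-\|2y-w-z\|^2\le\|w-z\|^2.\tag{7}$$

The left side is a concave function of $y$.

Suppose that $c_i(u)>\delta$ and $\xi\in\partial c_i(u)$. Then $0<\|\xi\|\le G$, and the half-space $\{x:c_i(u)+\langle\xi,x-u\rangle\le0\}$ contains $C$. The projection of $u$ onto it is $u'=u-c_i(u)\xi/\|\xi\|^2$, and

$$\|u'-z\|^2\le\|u-z\|^2-\delta^2/G^2,\quad\forall z\in C.\tag{8}$$

We call the replacement of $u$ by $u'$ a *cut*.

The first procedure deals with one constraint. It modifies a stored vector $u$, which is retained between calls and is common to all constraints.

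**Procedure Visit$(i,w)$.** Let $\tau=2/d$, and define two subroutines.

- *Clean:* while $c_i(u)>\delta$, make a cut.
- *Move$(h)$:* compute $v=w+e^{-h}(u-w)$. If $c_i(v)\le2\delta$, add $hw+u-v$ to an accumulator $\sigma$, set $u=v$, and run Clean. Otherwise the call *fails*, and Move$(h/2)$ is run twice in succession.

Set $\sigma=0$, run Clean, run Move$(\tau)$, and return $y=\sigma/\tau$.

A call of Move with $h=2^{-j}\tau$ is said to have *order* $j$.

**Lemma 2.** *Let $z\in C$, and suppose that $\|u-z\|\le R$ and $\|w-z\|\le R$ at the start of Visit$(i,w)$. Then the procedure terminates. If it makes $k$ cuts, has $f$ failed calls, and leaves the stored vector at $u^+$, then:*

(i) $c_i(y)\le2\delta$;

(ii) $d\|u^+-z\|^2+dk\delta^2/G^2\le d\|u-z\|^2+4\langle w-y,y-z\rangle$;

(iii) *there are at most $\min\{2^j,k\}$ failed calls of order $j$, and none unless $2^j<4GR/(d\delta)$;*

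(iv) *at most $2+2f+k$ constraint evaluations are used.*

*Proof.* By (8), each run of Clean terminates. Cuts do not increase $\|u-z\|$, and a successful move takes $u$ toward $w$. Hence $\|u-z\|\le R$ throughout.

Every call of Move starts with $c_i(u)\le\delta$, so

$$c_i(v)\le\delta+Gh\|u-w\|\le\delta+2GhR.$$

A failure therefore requires $h>\delta/(2GR)$. This proves termination and the last assertion of (iii).

A successful move follows the path $u(s)=w+e^{-s}(u-w)$, $0\le s\le h$, whose integral is $hw+u-v$. The durations of the successful moves add up to $\tau$, so $y$ is the time average of these paths. Each path is a segment with $c_i\le2\delta$ at both ends. Convexity gives (i).

Along a path,

$$\frac{\mathrm d}{\mathrm ds}\|u(s)-z\|^2=2\langle w-u(s),u(s)-z\rangle.$$

Integrating, using Jensen's inequality, and applying (8) to the cuts, we obtain

$$\|u^+-z\|^2+k\delta^2/G^2\le\|u-z\|^2+2\tau\langle w-y,y-z\rangle.$$

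Multiplication by $d$ gives (ii).

Suppose that no cut occurs during a failed call Move$(h)$. Then $u$ follows the path for total time $h$ and arrives at the rejected point $v$. The last run of Clean makes no cut, so $c_i(v)\le\delta$, a contradiction. Thus every failed call contains a cut. There are at most $2^j$ calls of order $j$, and they do not overlap. This proves (iii).

Finally, there are $1+2f$ calls of Move. One evaluation is needed at the start, one for each call, and one after each cut. This proves (iv). □

Next we couple the visits. Take the complete binary tree of depth $d$ with leaves $1,\dots,m$. Besides $u$, we store one vector $s_l$ for each *depth* $l=0,\dots,d-1$, and one vector $p_\nu$ for each internal *node* $\nu$. To *initialize the memory at $x_0$* means to set $u=s_l=x_0$ and $p_\nu=0$.

**Procedure $Y_\nu(w)$.** If $\nu$ is the leaf $i$, return the result of Visit$(i,w)$. If $\nu$ is an internal node of depth $l$ with children $\nu'$ and $\nu''$, compute in this order

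$$\begin{gathered}
w'=\tfrac12(w+s_l)+p_\nu,\qquad w''=\tfrac12(w+s_l)-p_\nu,\\
y'=Y_{\nu'}(w'),\qquad y''=Y_{\nu''}(w''),\qquad y=\tfrac12(y'+y''),\\
s_l\leftarrow2y-s_l,\qquad p_\nu\leftarrow p_\nu-(y'-y''),
\end{gathered}\tag{9}$$

and return $y$.

A call at the root is a *sweep*, denoted by $Y(w)$. It visits each constraint once. The procedure stores $O(m)$ vectors, and its number of vector operations is proportional to its number of constraint evaluations.

For $z\in C$, define the energy of the memory by

$$W=d\|u-z\|^2+\sum_{l=0}^{d-1}\|s_l-z\|^2+2\sum_\nu\|p_\nu\|^2.\tag{10}$$

Its initial value is $2d\|x_0-z\|^2$, because only $d+1$ stored vectors are compared with $z$. A scheme with one copy of the iterate for each constraint would start from $m\|x_0-z\|^2$.

The exact projection $y=P_Cw$ is feasible and satisfies $\langle w-y,y-z\rangle\ge0$ for $z\in C$. Our main lemma shows that sweeps have both properties approximately, on average.

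**Lemma 3.** *Initialize the memory and compute $y_t=Y(w_t)$ for $t=1,\dots,T$. The inputs may depend on earlier outputs. Fix $z\in C$. Let $W_t$ be the energy and $K_t$ the total number of cuts after $t$ sweeps, and put $\bar y_t=(y_1+\dots+y_t)/t$. Then:*

(i) $W_t-W_{t-1}+d(K_t-K_{t-1})\delta^2/G^2\le4\langle w_t-y_t,y_t-z\rangle$;

(ii) $c(\bar y_t)\le2\delta+(G/t)\sqrt{dW_t/8}$;

(iii) *if $W_{t-1}+\|w_t-z\|^2\le R^2$ for all $t\le T$, the total number of constraint evaluations is at most*

$$2mT+(2d+1)K_T+\frac{16GRT}{d\delta}.\tag{11}$$

*Proof.* (i) We show by induction from the leaves that a call $y=Y_\nu(w)$ with $k$ cuts changes the energy from $W$ to $W^+$, where

$$W^++dk\delta^2/G^2\le W+4\langle w-y,y-z\rangle.\tag{12}$$

For a leaf this is Lemma 2(ii). For an internal node, write $s$ and $p$ for the values of $s_l$ and $p_\nu$ at the start of the call. The descendants of $\nu$ do not change them. Let $s^+$ and $p^+$ be the updated values, and put $e=(y'-y'')/2$. Then $y'=y+e$, $y''=y-e$ and $p^+=p-2e$. Expanding and using (7), we get

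$$\begin{aligned}
&4\langle w'-y',y'-z\rangle+4\langle w''-y'',y''-z\rangle\\
&\quad=4\langle w-y,y-z\rangle+4\langle s-y,y-z\rangle+8\langle p-e,e\rangle\\
&\quad=4\langle w-y,y-z\rangle+\|s-z\|^2-\|s^+-z\|^2+2\|p\|^2-2\|p^+\|^2.
\end{aligned}\tag{13}$$

The two recursive calls satisfy (12). The final updates in (9) cancel the last four terms of (13). Hence (12) holds at $\nu$.

(ii) Let $\bar y_\nu$ be the mean output of node $\nu$ over the first $t$ sweeps. By (9), after these sweeps,

$$\bar y_\nu=\tfrac12(\bar y_{\nu'}+\bar y_{\nu''}),\qquad p_\nu=-t(\bar y_{\nu'}-\bar y_{\nu''}).$$

Thus the mean output of either child is at distance $\|p_\nu\|/(2t)$ from $\bar y_\nu$. Sum along the path from the root to a leaf. By the Cauchy–Schwarz inequality, the mean output of the leaf is at distance at most

$$\frac1{2t}\Big(d\sum_\nu\|p_\nu\|^2\Big)^{1/2}\le\frac1t\sqrt{dW_t/8}$$

from $\bar y_t$. By Lemma 2(i) and convexity, $c_i\le2\delta$ at the mean output of leaf $i$. The Lipschitz condition now gives (ii).

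(iii) For a node $\nu$ of depth $l$, let $W^\nu$ be the part of (10) that involves $u$, the vectors $s_j$ with $j\ge l$, and the vectors $p$ in the subtree rooted at $\nu$. A call at $\nu$ changes no other term. Let $M_\nu=W^\nu+\|w-z\|^2$, evaluated at the start of the call $Y_\nu(w)$. By (7) and (12), $W^\nu\le M_\nu$ at the end of that call.

We claim that $M_{\nu'},M_{\nu''}\le M_\nu$. Let $E''$ be the contribution to (10) of the vectors $p$ in the subtree rooted at $\nu''$. Since

$$\|w'-z\|^2+\|w''-z\|^2\le\|w-z\|^2+\|s_l-z\|^2+2\|p_\nu\|^2,$$

we have

$$M_{\nu'}+E''+\|w''-z\|^2\le M_\nu.$$

After the call at $\nu'$, the terms shared by $W^{\nu'}$ and $W^{\nu''}$ add up to at most $M_{\nu'}$. Therefore $M_{\nu''}\le M_{\nu'}+E''+\|w''-z\|^2$, and the claim follows.

Consequently every visit starts with $d\|u-z\|^2+\|w-z\|^2\le R^2$, and Lemma 2 applies with this $R$. Put $\rho=4GR/(d\delta)$. There are $mT$ visits. The orders $j$ with $2^j\le\rho/m$ contribute at most

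$$mT\sum_{2^j\le\rho/m}2^j\le2\rho T$$

failed calls. At most $d$ orders satisfy $\rho/m<2^j<\rho$, and each contributes at most $K_T$ failed calls. No other order contributes. By Lemma 2(iv), the number of evaluations is at most $2mT+2(2\rho T+dK_T)+K_T$, which is (11). □

## 3. Iterative Algorithms

We now replace the projection in Tseng's method [14] by an average of sweeps.

**Algorithm 1.** Choose $x_0\in H$, $\gamma>0$, $\delta>0$, and positive integers $N$ and $b$. Put $a=1/b$, $B=db$ and $y_0=x_0$. Initialize the memory once, at $x_0$. For $n=0,\dots,N-1$, compute

$$\begin{aligned}
r_n&=x_n-\gamma Fx_n,\\
w_t&=(1-a)y_{t-1}+ar_n,\quad y_t=Y(w_t),\qquad t=nB+1,\dots,(n+1)B,\\
\hat y_n&=\frac1B\sum_{t=nB+1}^{(n+1)B}y_t,\\
x_{n+1}&=\hat y_n-\gamma(F\hat y_n-Fx_n).
\end{aligned}\tag{14}$$

Return $\bar x=(\hat y_0+\dots+\hat y_{N-1})/N$.

**Theorem 4.** *Assume (2) and (3) with $\eta\ge0$. Let $x^*\in C$ satisfy (5), and let $D>0$ satisfy $\|x_0-x^*\|\le D$. Put $q=Nb$ and suppose that*

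$$\gamma L\le1,\qquad\gamma\Lambda G\le bD,\qquad\delta\le GD/q.\tag{15}$$

*Then Algorithm 1 uses $2N$ evaluations of $F$, and*

$$c(\bar x)\le\frac{4GD}q,\qquad\eta\|\bar x-x^*\|^2\le\frac{4D^2}{\gamma N},\tag{16}$$

$$\langle Fz,\bar x-z\rangle\le\frac{3\|x_0-z\|^2}{2\gamma N},\quad\forall z\in C.\tag{17}$$

*If $\delta=GD/q$, the number of constraint evaluations is at most*

$$(2mq+317q^2)\log_2m.\tag{18}$$

*Proof.* First we derive an estimate for arbitrary $z\in C$. Set

$$V_t=W_t+dK_t\delta^2/G^2+2(1-a)\|y_t-z\|^2,$$

so that $V_0\le4d\|x_0-z\|^2$. We have

$$2\langle y_{t-1}-y_t,y_t-z\rangle\le\|y_{t-1}-z\|^2-\|y_t-z\|^2.$$

Hence Lemma 3(i) gives, for $nB<t\le(n+1)B$,

$$V_t\le V_{t-1}+4a\langle r_n-y_t,y_t-z\rangle.\tag{19}$$

Summing over these $t$, and using concavity and $aB=d$, we obtain

$$V_{(n+1)B}\le V_{nB}+4d\langle r_n-\hat y_n,\hat y_n-z\rangle.\tag{20}$$

By (14), $x_n-x_{n+1}=r_n-\hat y_n+\gamma F\hat y_n$. Also $\|x_{n+1}-\hat y_n\|\le\|x_n-\hat y_n\|$, because $\gamma L\le1$. Therefore

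$$\begin{aligned}
\|x_n-z\|^2-\|x_{n+1}-z\|^2
&=\|x_n-\hat y_n\|^2-\|x_{n+1}-\hat y_n\|^2+2\langle x_n-x_{n+1},\hat y_n-z\rangle\\
&\ge2\langle r_n-\hat y_n,\hat y_n-z\rangle+2\gamma\langle F\hat y_n,\hat y_n-z\rangle.
\end{aligned}$$

Combining this with (20) and summing, we find for $0\le n\le N$ that

$$V_{nB}+2d\|x_n-z\|^2+4d\gamma\sum_{j<n}\langle F\hat y_j,\hat y_j-z\rangle\le6d\|x_0-z\|^2.\tag{21}$$

Taking $n=N$ and using monotonicity proves (17).

Next we take $z=x^*$ and control the effect of infeasibility. Put $S_0=0$ and

$$S_t=4a\gamma\sum_{j=1}^t\langle Fx^*,x^*-y_j\rangle=4a\gamma t\langle Fx^*,x^*-\bar y_t\rangle.$$

For $t\le NB=dq$, conditions (15) give $\delta t\le dGD$ and $a\gamma\Lambda G\le D$. By (5) and Lemma 3(ii),

$$\begin{aligned}
S_t&\le4a\gamma\Lambda\Big(2\delta t+G\sqrt{dW_t/8}\Big)\\
&\le8dD^2+D\sqrt{2dW_t}\le9dD^2+\tfrac12W_t.
\end{aligned}\tag{22}$$

By (3), inequality (21) implies

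$$V_{nB}-S_{nB}+2d\|x_n-x^*\|^2+4d\gamma\eta\sum_{j<n}\|\hat y_j-x^*\|^2\le6dD^2.\tag{23}$$

Together with (22), this yields

$$\tfrac12W_{nB}+\frac{dK_{nB}\delta^2}{G^2}+2d\|x_n-x^*\|^2+4d\gamma\eta\sum_{j<n}\|\hat y_j-x^*\|^2\le15dD^2.\tag{24}$$

Take $n=N$. The second inequality of (16) follows from (24) by convexity. Also $W_{NB}\le30dD^2$ and $\bar x=\bar y_{dq}$, so Lemma 3(ii) gives

$$c(\bar x)\le2\delta+\frac G{dq}\sqrt{30d^2D^2/8}\le\frac{4GD}q.$$

Finally we count the evaluations. For this we need to bound the energy between the times $nB$. Put $\tilde r_n=r_n+\gamma Fx^*$. By (3) and (24),

$$\|\tilde r_n-x^*\|^2\le4\|x_n-x^*\|^2\le30D^2.$$

For $nB<t\le(n+1)B$, inequalities (19) and (7) give

$$(V_t-S_t)-(V_{t-1}-S_{t-1})\le4a\langle\tilde r_n-y_t,y_t-x^*\rangle\le30aD^2.$$

In view of (23), $V_t-S_t\le36dD^2$ for all $t\le NB$. Since $W_t\le V_t$, it follows from (22) that $V_t\le90dD^2$.

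Applying (5) to $x=x^*-Fx^*$ shows that $\|Fx^*\|\le\Lambda G$. Hence

$$\begin{aligned}
\|w_t-x^*\|&\le(1-a)\|y_{t-1}-x^*\|+a\|\tilde r_n-x^*\|+a\gamma\Lambda G\\
&\le\big(\sqrt{45d}+\sqrt{30}+1\big)D\le14\sqrt d\,D.
\end{aligned}$$

Thus Lemma 3(iii) applies with $R=17\sqrt d\,D$ and $T=dq$. If $\delta=GD/q$, then (24) gives $K_T\le15q^2$. The quantity (11) is then at most $2mdq+45dq^2+272dq^2$, which is (18). □

*Proof of Theorem 1(i).* Run Algorithm 1 $J$ times, starting each run at the output of the preceding one, with fresh memory. In run $k=0,\dots,J-1$, put $D_k=2^{-k}D$ and use

$$\gamma=\frac1L,\qquad N=\lceil16\kappa\rceil,\qquad b_k=\Big\lceil\frac{\Lambda G}{LD_k}\Big\rceil,\qquad\delta_k=\frac{GD_k}{Nb_k}.$$

By (16) and induction, run $k$ starts within $D_k$ of $x^*$ and ends within $D_k/2$. So the final error is at most $\varepsilon$, and $F$ is evaluated $2NJ$ times. Moreover,

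$$q_k=Nb_k\le17\Big(\kappa+\frac{\Lambda G}{\eta D_k}\Big),\qquad D_{J-1}>\varepsilon.$$

Therefore $\sum q_k=O(\kappa J+A)$ and $\sum q_k^2=O(\kappa^2J+A^2)$. Summing (18) gives (6). □

Theorem 4 also covers problems without strong monotonicity. The first two below need no constraint qualification.

**Corollary 5.** *Let $0<\varepsilon\le GD$. Given the constants involved, each of the following tasks can be done deterministically with $O((mq+q^2)\log m)$ constraint evaluations.*

(i) *If $C$ contains a point within $D$ of $x_0$, find $x$ with $c(x)\le\varepsilon$. Here $q=GD/\varepsilon$.*

(ii) *If $f_1,\dots,f_m$ are convex and $G$-Lipschitzian, and $f=\max_if_i$ has a minimizer within $D$ of $x_0$, find $x$ with $f(x)\le\min f+\varepsilon$. Here $q=GD/\varepsilon$, and evaluations of the $f_i$ are counted.*

(iii) *If $F$ is monotone and $L$-Lipschitzian, $\varepsilon\le LD^2$, and a solution within $D$ of $x_0$ satisfies (5), find $x$ with $c(x)\le\varepsilon$ and*

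$$\langle Fz,x-z\rangle\le\varepsilon\quad\text{for all }z\in C\text{ with }\|z-x_0\|\le D.$$

*Here $q=(LD^2+(1+\Lambda)GD)/\varepsilon$, and $O(LD^2/\varepsilon)$ evaluations of $F$ are used.*

*Proof.* For (i), apply Theorem 4 with $F=0$, $\Lambda=0$, $b=1$, $N=\lceil4GD/\varepsilon\rceil$ and $\delta=GD/N$.

For (iii), take $\gamma=1/L$, $N=\lceil3LD^2/(2\varepsilon)\rceil$,

$$b=\Big\lceil\max\Big\{\frac{\Lambda G}{LD},\frac{4GD}{N\varepsilon}\Big\}\Big\rceil,\qquad\delta=\frac{GD}{Nb}.$$

Then $Nb=O(q)$, and (16)–(18) give the assertion.

For (ii), maintain an interval $[\ell,\ell+\Delta]$ containing $\min f$, together with a point at which $f\le\ell+\Delta$. Initially the point is $x_0$, $\Delta=GD$ and $\ell=f(x_0)-GD$.

While $\Delta>\varepsilon$, apply (i) from $x_0$ to $c_i=f_i-\ell-\Delta/3$, with accuracy $\Delta/3$. Abort the run if it exceeds its evaluation bound or attempts a cut with a zero subgradient. If the run finishes, evaluate $f$ at its output. If that value is at most $\ell+2\Delta/3$, keep the new point and the lower two thirds of the interval. In all other cases, (i) shows that $\min f>\ell+\Delta/3$, and we keep the old point and the upper two thirds.

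Each run multiplies $\Delta$ by $2/3$. The costs are therefore bounded by geometric series, whose sum is $O((mq+q^2)\log m)$. □

An attractive feature of the second algorithm in [2] is that it needs neither $L$ nor $\eta$. That feature can be retained at a small asymptotic cost.

**Algorithm 2.** Choose $x^0\in H$ and a nondecreasing sequence of positive integers $\omega_k\to\infty$ with $\omega_k^22^{-k}\to0$. At stage $k\ge0$, run Algorithm 1 from $x^k$ with

$$\gamma=1/\omega_k,\qquad N=\omega_k^2,\qquad b=2^k,\qquad\delta=4^{-k},$$

and let $x^{k+1}$ be its output.

None of $L,\eta,G,\Lambda,D$ enters this algorithm.

**Theorem 6.** *Assume (2), (3) with $\eta>0$, and (5). Then $(x^k)$ converges strongly to $x^*$. There is an index $k_0$, depending on the problem, such that for $k\ge k_0$,*

$$\|x^k-x^*\|\le\omega_k^22^{-k}/G,$$

*and stage $k$ uses at most (18) constraint evaluations, with $q=\omega_k^22^k$.*

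*Proof.* Every stage terminates, by Lemma 2. Put $e_k=\|x^k-x^*\|$ and $D_k=\omega_k^22^{-k}/G$. Then $\delta=GD_k/(Nb)$ and $bD_k=\omega_k^2/G$. For large $k$, conditions (15) therefore hold with $D=\max\{e_k,D_k\}$, and also $\eta\omega_k\ge64$.

By (16), $e_{k+1}\le\frac14\max\{e_k,D_k\}$. Since $D_{k+1}\ge D_k/2$,

$$\frac{e_{k+1}}{D_{k+1}}\le\frac12\max\Big\{\frac{e_k}{D_k},1\Big\}.$$

Hence $e_k\le D_k$ from some index on. From that index, Theorem 4 applies with $D=D_k$ and with equality in the condition on $\delta$. □

For example, take $\omega_k=\lceil\log_2(k+2)\rceil$. Apart from the cost of the first $k_0$ stages, accuracy $\varepsilon$ is then reached with the number of constraint evaluations $O((m/\varepsilon+1/\varepsilon^2)\log m)$ increased by a factor $O((\log\log(1/\varepsilon))^8)$. Here the implied constant depends on $G$.

## 4. Lower Bounds

In this section $m\ge2$ is arbitrary and, after a translation, $x_0=0$. A deterministic algorithm chooses each query $(i,x)$, and its final output, as an arbitrary function of the earlier answers. An answer consists of $c_i(x)$ and a subgradient selected by a rule that is part of the problem.

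**Theorem 7.** *Let $\dim H=\infty$, $G,D>0$, and let $Q\ge1$ be an integer. Put*

$$\theta=\min\{\sqrt{2Q},\ 6+18Q/m\}.$$

*For every deterministic algorithm making at most $Q$ constraint evaluations, there are convex $G$-Lipschitzian functions $c_1,\dots,c_m$ with $C\ne\emptyset$ and $c\ge0$ such that $x^*=P_C0$ has norm $D$, the output $\bar x$ satisfies*

$$c(\bar x)\ge GD/\theta,\qquad\|\bar x-x^*\|\ge D/\sqrt2,\tag{25}$$

*and*

$$\langle x^*,x^*-x\rangle\le(D\theta/G)\,c(x),\quad\forall x\in H.\tag{26}$$

*Proof.* We may assume that $G=1$ and that exactly $Q$ queries are made. We give two constructions, one for each term in $\theta$.

In both, the queries are divided into $r$ consecutive rounds. Put $T=2r$ and $\alpha=D/\sqrt T$. We choose orthonormal vectors $v_1,\dots,v_T$ while the algorithm runs. For $t\le r$, the vector $v_t$ is chosen after the last query point of round $t$ has been announced, orthogonal to all query points so far. The vectors $v_{r+1},\dots,v_T$ are chosen at the end, orthogonal to all query points and to $\bar x$.

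We shall arrange that $x^*=\alpha\sum_tv_t$ belongs to $C$ and that

$$\alpha-\langle v_t,x\rangle\le\frac{\theta'}{\sqrt T}\,c(x),\quad\forall x\in H,\ 1\le t\le T,\tag{27}$$

for a suitable number $\theta'$. This implies the assertions with $\theta'$ in place of $\theta$, as follows.

- Every $x\in C$ has $\langle v_t,x\rangle\ge\alpha$ for all $t$, so $x^*=P_C0$.
- Multiplying (27) by $\alpha$ and summing over $t$ gives (26).
- Taking $t=T$ and $x=\bar x$ gives the first inequality of (25).
- The last $r$ coordinates give $\|\bar x-x^*\|\ge\alpha\sqrt r=D/\sqrt2$.

*First construction.* Each round has one query, so $r=Q$. Let

$$c_1(x)=\max_{t\le T}\big(\alpha-\langle v_t,x\rangle\big),\qquad c_2=\dots=c_m=0.$$

The subgradient of $c_1$ is $-v_s$, where $s$ is the least maximizing index. At the $t$th query, all terms with index at least $t$ equal $\alpha$. Hence the answer involves only $v_1,\dots,v_t$, and it is consistent with the later choices. Clearly $x^*\in C$, and (27) holds with $\theta'=\sqrt T=\sqrt{2Q}$.

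*Second construction.* Each round has $\lfloor m/2\rfloor$ queries, except that the last may be shorter. Thus $r\le1+3Q/m$. For $t\le r$, let $I_t$ be the set of indices not queried in round $t$. For $t>r$, let $I_t=\{1,\dots,m\}$. In all cases $|I_t|\ge m/2$. Define

$$\ell_1(x)=\alpha-\langle v_1,x\rangle,\qquad\ell_t(x)=\langle v_{t-1}-v_t,x\rangle\quad(t\ge2),$$

$$c_i(x)=\frac12\Big(\sum_{t:\,i\in I_t}\ell_t(x)_+^2\Big)^{1/2}.$$

These functions are convex. They are $1$-Lipschitzian, because the linear part of $x\mapsto(\ell_t(x))_t$ has norm at most $2$. The subgradient returned is the gradient where $c_i>0$, and $0$ where $c_i=0$.

Consider a query $(i,x)$ in round $t$. Then $\langle v_s,x\rangle=0$ for $s\ge t$, so $\ell_s(x)=0$ for $s>t$. Such terms contribute neither to the value nor to the gradient. The term $\ell_t$ does not occur in $c_i$, because $i\notin I_t$. Hence the answer depends only on $v_s$ and $I_s$ for $s<t$, which are already known. The construction is therefore consistent.

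All $\ell_t$ vanish at $x^*$, so $x^*\in C$. Furthermore,

$$m\,c(x)^2\ge\sum_ic_i(x)^2\ge\frac m8\sum_t\ell_t(x)_+^2.$$

It follows that

$$\alpha-\langle v_t,x\rangle=\sum_{s\le t}\ell_s(x)\le\sqrt{8T}\,c(x).$$

Thus (27) holds with $\theta'=\sqrt8\,T\le6r\le6+18Q/m$.

Choosing the construction that corresponds to the smaller term in $\theta$ completes the proof. □

*Proof of Theorem 1(ii).* Suppose that an algorithm attains accuracy $\varepsilon$ with at most $Q\ge1$ constraint evaluations. Let $F=\eta I$, and apply Theorem 7 with $2\varepsilon$ in place of $D$. The solution of (1) is $P_C0$, and by (25) the error exceeds $\varepsilon$.

By (26), this problem satisfies (5) whenever $2\eta\varepsilon\theta/G\le\Lambda$. Since the algorithm is correct on all such problems, we must have $\theta>A/2$. This gives $Q>A^2/8$ and, because $A\ge24$, also $Q>mA/72$. □

The same argument applies to the other problems.

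**Corollary 8.** *If $\dim H=\infty$ and $q=GD/\varepsilon\ge12$, every deterministic algorithm for task (i) or task (ii) of Corollary 5 needs at least $\max\{mq/36,\,q^2/2\}$ evaluations in the worst case.*

*Proof.* In Theorem 7, $\min c=0$ is attained at $x^*$, and we may take $f_i=c_i$. By (25), accuracy $\varepsilon$ requires $\theta\ge q$. □

**Remark 9.** In the first construction only queries to $c_1$ carry information, so that argument remains valid when $Q$ counts only those queries. A deterministic method that evaluates all constraints equally often therefore needs order $mq^2$ evaluations in Corollary 8, and order $mA^2$ in Theorem 1. This applies to iteration (4) with any stepsizes. Algorithm 1 avoids the product by giving additional evaluations only to the constraints that produce cuts.

We have not determined whether the factor $\log m$ between the upper and lower bounds can be removed.
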